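\documentclass[reqno]{amsart}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\title[A short proof of a delay Euler-Lagrange equation]{A short proof of the Euler-Lagrange equation for a delay variational problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of the Euler-Lagrange equation of Blot and Kon\'e, under their assumptions: the Lagrangian is continuous and has continuous partial Fr\'echet differentials with respect to the history segment and to the velocity. The equation is obtained by evaluating the first variation on approximations of a unit step.
\end{abstract}
\maketitle
\noindent
{\bf MSC2010-AMS:} 49K99, 34K38.

\section{Introduction}
This note deals with the variational problem with delay
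\[
(P)
\left\{
\begin{array}{cl}
{\rm Minimize} & J(x) := \int_0^T F(t,x_t, x'(t))\, dt\\
{\rm when} & x \in C^0([- r,T], \R^n), \quad x_{\mid_{[0,T]}} \in C^1([0,T], \R^n)\\
\null & x_0 = \psi, \quad x(T) = \zeta.
\end{array}
\right.
\]
Here $0<r<T$, and $x_t$ is the history segment $[\theta \mapsto x(t+\theta)]$, an element of $\mathcal{C} := C^0([-r,0],\R^n)$. The data are $F : [0,T] \times \mathcal{C} \times \R^n \to \R$, $\psi \in \mathcal{C}$ and $\zeta \in \R^n$.
\vskip1mm
Blot and Kon\'e established the Euler-Lagrange equation of $(P)$ when $F$, $D_2F$ and $D_3F$ are continuous (\cite{BK}, Theorem 3.1); for earlier work on delayed arguments see \cite{Hu}. They first prove that $J$ is of class $C^1$ by means of Nemytskii operators. They then transform the first variation by a Stieltjes integration by parts and by Fubini's theorem, which rests on a joint measurability theorem adapted from \cite{BK2}, and they conclude with the lemma of du Bois-Reymond. Clark and Ghaffari (\cite{CG}, Section 5) treat a related problem with memory. They also use Fubini's theorem, assuming a differentiable kernel, and refer to \cite{BK} for the general case. We know of no other proof.
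\vskip1mm
Our aim is to prove the same theorem more simply. The main observation is that the equation says exactly this: \emph{the first variation, evaluated on the unit step located at $t$, does not depend on $t$}. It can therefore be proven at each fixed $t$ by dominated convergence. This one passage to the limit replaces the integration by parts, the joint measurability, Fubini's theorem and the lemma of du Bois-Reymond. The continuity of the advanced term, which that lemma requires beforehand, comes out as a consequence. A second, more routine, saving is that $J$ is differentiated only along lines, so that no Nemytskii operator appears.
\vskip1mm
The tools are not new. Without delay, variations made of two steep ramps give a classical proof of the lemma of du Bois-Reymond \cite{DBR}. Recovering a function of bounded variation from a linear functional by approximating step functions is an idea of F. Riesz \cite{Ri}. Our contribution is to apply them together, directly to the first variation of $(P)$.
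\vskip1mm
Section 2 fixes the notation and contains a lemma on atoms. Section 3 states the theorem and comments on it. The first variation is computed in Section 4, and the theorem is proven in Section 5.

\section{Notation and recall}
Let $(e_i)_{1 \leq i \leq n}$ be the canonical basis of $\R^n$. On $\R^n$ and on its dual $\R^{n*}$, $\vert \cdot \vert$ is the largest absolute value of the coordinates. The space $\mathcal{C}$ carries the supremum norm and its dual $\mathcal{C}^*$ the operator norm $\Vert \cdot \Vert$. A dot denotes the action of a linear functional.
\vskip1mm
We use the representation theorem of Riesz (\cite{Ru}, Theorem 6.19): a continuous linear functional on $C^0([-r,0],\R)$ is the integral with respect to a unique finite signed Borel measure, whose total variation is the norm of the functional. Given $L \in \mathcal{C}^*$, we apply it to the $n$ functionals $[\varphi \mapsto L \cdot (\varphi e_i)]$. We obtain the coordinates of an $\R^{n*}$-valued measure $\mu[L]$, which depends linearly on $L$ and satisfies
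\begin{equation}\label{eq21}
L \cdot (\varphi v) = \Big( \int \varphi \, d\mu[L] \Big) \cdot v, \qquad
\Big\vert \int f \, d\mu[L] \Big\vert \leq \Vert L \Vert \, \sup \vert f \vert
\end{equation}
for $\varphi \in C^0([-r,0],\R)$, $v \in \R^n$ and bounded Borel $f : [-r,0] \to \R$. We regard $\mu[L]$ as a measure on $\R$ which vanishes outside $[-r,0]$. Its distribution function is
\begin{equation}\label{eq22}
\mathcal{R}_n(L)(\theta) :=
\left\{
\begin{array}{ll}
\mu[L]([-r,\theta)) & {\rm if} \; -r \leq \theta < 0\\
\mu[L]([-r,0]) & {\rm if} \;\; \theta = 0.
\end{array}
\right.
\end{equation}
This is the function $\mathcal{R}_n(L)$ of \cite{BK}, namely the function of bounded variation, zero at $-r$ and left-continuous on $(-r,0)$, whose Stieltjes integral represents $L$.

\begin{lemma}\label{lem21}
Let $[s \mapsto L(s)] \in C^0([0,T], \mathcal{C}^*)$. There is an at most countable set $N \subset \R$ such that $\mu[L(s)](\{\theta\}) = 0$ for all $s \in [0,T]$ and all $\theta \notin N$.
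\end{lemma}
\begin{proof}
Let $N$ be the set of the $\theta$ such that $\mu[L(s)](\{\theta\}) \neq 0$ for some rational $s \in [0,T]$. It is at most countable, since a finite measure charges at most countably many points. When $\theta \notin N$, the function $[s \mapsto \mu[L(s)](\{\theta\})]$ vanishes at the rationals. It is continuous by the inequality in (\ref{eq21}), hence it vanishes everywhere.
\end{proof}

\section{The main result}
The assumptions are those of \cite{BK}.
\begin{itemize}
\item[(A1)] $F$ is continuous on $[0,T] \times \mathcal{C} \times \R^n$.
\item[(A2)] The partial Fr\'echet differential $D_2F$ exists everywhere and is continuous from $[0,T] \times \mathcal{C} \times \R^n$ into $\mathcal{C}^*$.
\item[(A3)] The partial Fr\'echet differential $D_3F$ exists everywhere and is continuous from $[0,T] \times \mathcal{C} \times \R^n$ into $\R^{n*}$.
\end{itemize}
A function is admissible when it satisfies the constraints of $(P)$. A local solution is a local minimizer of $J$ among the admissible functions, for the norm $\sup_{[-r,T]} \vert x \vert + \sup_{[0,T]} \vert x' \vert$. Along such an $x$ we put $D_jF[s] := D_jF(s,x_s,x'(s))$ for $j = 2,3$.

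\begin{theorem}[Blot and Kon\'e]\label{th31}
Assume (A1, A2, A3), and let $x$ be a local solution of $(P)$. Then the function
\[
q(t) := D_3F[t] - \int_t^{\min\{t+r,T\}} \mathcal{R}_n(D_2F[s])(t-s)\, ds
\]
is of class $C^1$ on $[0,T]$, and
\begin{equation}\label{eq31}
q'(t) = \mathcal{R}_n(D_2F[t])(0) \quad \text{for all } t \in [0,T].
\end{equation}
\end{theorem}

The existence of the integral which defines $q$ is part of what we prove. In \cite{BK}, equation (\ref{eq31}) is displayed with the two terms of $q$ differentiated separately, and the end of the proof there specifies that its meaning is (\ref{eq31}). Remark \ref{rem51} below, which the proof does not use, shows that the separate derivatives exist almost everywhere but need not exist everywhere.

\section{The first variation of the criterion}
From now on (A1, A2, A3) hold, $x$ is a local solution of $(P)$, and $\mu_s := \mu[D_2F[s]]$. A continuous function $y$ on $[-r,T]$ is uniformly continuous, so $[s \mapsto y_s]$ is continuous for the supremum norm. In particular $D_2F[\cdot]$ and $D_3F[\cdot]$ are continuous on $[0,T]$, and $M := \max_s \Vert D_2F[s] \Vert$ is finite.
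\vskip1mm
Let $\mathfrak{U}$ be the set of the scalar functions $u \in C^0([-r,T],\R)$ which vanish on $[-r,0]$, are of class $C^1$ on $[0,T]$, and satisfy $u(T) = 1$. For $u \in \mathfrak{U}$ we define
\begin{equation}\label{eq41}
\Lambda(u) := \int_0^T u'(s)\, D_3F[s]\, ds + \int_0^T \Big( \int u_s \, d\mu_s \Big) ds \; \in \R^{n*}.
\end{equation}
The inner integral is continuous in $s$, because its coordinates are $D_2F[s] \cdot (u_s e_i)$.

\begin{lemma}\label{lem41}
$\Lambda$ is constant on $\mathfrak{U}$.
\end{lemma}
\begin{proof}
Let $u, w \in \mathfrak{U}$, $v \in \R^n$ and $h := (u-w)v$. Since $h_0 = 0$ and $h(T) = 0$, the function $x + \lambda h$ is admissible for all $\lambda \in \R$, and $[\lambda \mapsto J(x+\lambda h)]$ has a local minimum at $0$.

Having continuous partial differentials, $F(s,\cdot,\cdot)$ is Fr\'echet differentiable. By the chain rule and (A1, A2, A3), the integrand $F(s, x_s + \lambda h_s, x'(s) + \lambda h'(s))$ and its derivative in $\lambda$ are continuous in $(s,\lambda) \in [0,T] \times \R$. We may thus differentiate under the integral sign at $\lambda = 0$, and with (\ref{eq21}) we get
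\[
0 = \int_0^T \big( D_3F[s] \cdot h'(s) + D_2F[s] \cdot h_s \big)\, ds = (\Lambda(u) - \Lambda(w)) \cdot v.
\]
As $v$ is arbitrary, $\Lambda(u) = \Lambda(w)$.
\end{proof}

\section{Proof of the main result}
Let $c$ be the constant value of $\Lambda$, and fix $t \in [0,T]$. For each integer $k \geq 1$ choose a continuous function $\rho^k \geq 0$ on $[0,T]$, of integral $1$, which vanishes outside $[t - 1/k, t + 1/k]$. Define $u^k \in \mathfrak{U}$ by $u^k := 0$ on $[-r,0]$ and $u^k(\xi) := \int_0^{\xi} \rho^k(s)\, ds$ on $[0,T]$. Then $0 \leq u^k \leq 1$, and $u^k(\xi)$ tends to $0$ if $\xi < t$ and to $1$ if $\xi > t$. We let $k \to \infty$ in the equality $\Lambda(u^k) = c$.
\vskip1mm
The first term of (\ref{eq41}) is $\int_0^T \rho^k(s) D_3F[s]\, ds$. It tends to $D_3F[t]$ by continuity.
\vskip1mm
In the second term, $u^k_s(\theta) = u^k(s+\theta)$ tends to the indicator function of $[t-s,+\infty)$ at every $\theta \in [-r,0]$ other than $t-s$. By Lemma \ref{lem21}, $\mu_s(\{t-s\}) = 0$ for all $s$ outside the at most countable set $t - N$. For these $s$, dominated convergence in each coordinate gives
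\[
\lim_{k \to \infty} \int u^k_s \, d\mu_s = \mu_s([t-s,+\infty)).
\]
The integrals on the left are continuous in $s$ and bounded by $M$. Hence the right-hand side is an integrable function of $s$, and dominated convergence on $[0,T]$ yields
\begin{equation}\label{eq51}
D_3F[t] + \int_0^T \mu_s([t-s,+\infty))\, ds = c.
\end{equation}

It remains to write (\ref{eq51}) in terms of $\mathcal{R}_n$. Put $p(s) := \mathcal{R}_n(D_2F[s])(0) = \mu_s([-r,0])$, a continuous function of $s$ by (\ref{eq21}). Definition (\ref{eq22}) gives
\[
\mu_s([t-s,+\infty)) =
\left\{
\begin{array}{ll}
0 & {\rm if} \;\; s < t\\
p(s) - \mathcal{R}_n(D_2F[s])(t-s) & {\rm if} \;\; t < s \leq t+r\\
p(s) & {\rm if} \;\; s > t+r.
\end{array}
\right.
\]
So the integral which defines $q(t)$ exists, and (\ref{eq51}) reads
\[
q(t) = c - \int_t^T p(s)\, ds.
\]
This holds for every $t \in [0,T]$, with the same $c$. Since $p$ is continuous, $q$ is of class $C^1$ on $[0,T]$ and $q' = p$. This proves Theorem \ref{th31}. \qed

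\begin{remark}\label{rem51}
For $0 \leq a < b \leq T$, (\ref{eq51}) gives
\[
D_3F[b] - D_3F[a] = \int_0^T \mu_s([a-s,b-s))\, ds.
\]
Summing over a partition of $[0,T]$, we see that each coordinate of $D_3F[\cdot]$ has total variation at most $MT$. Thus $D_3F[\cdot]$ is differentiable almost everywhere. Wherever it is differentiable, so is $D_3F[\cdot] - q$, and (\ref{eq31}) takes the form displayed in \cite{BK}:
\[
\frac{d}{dt} D_3F[t] = \mathcal{R}_n(D_2F[t])(0) + \frac{d}{dt} \int_t^{\min\{t+r,T\}} \mathcal{R}_n(D_2F[s])(t-s)\, ds.
\]
Exceptional points do occur. Take $n = 1$ and $F(t,\phi,v) = \frac12 v^2 + \phi(-r)$. Let $x$ be the admissible function with $x'(t) = c - \max\{T-r-t,0\}$, where $c$ is determined by $x(T) = \zeta$. Whenever $x + h$ is admissible, $\int_0^T x'h'\, dt = -\int_0^{T-r} h\, dt$, and so $J(x+h) - J(x) = \frac12 \int_0^T (h')^2\, dt \geq 0$. Hence $x$ solves $(P)$, while $D_3F[t] = x'(t)$ has no derivative at $T-r$.
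\end{remark}

\end{document}
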